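\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\begin{document}
\title{\bf Supermodular Orderings of Elliptical Copulas with Different Generators}
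\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Elliptical vectors with a common generator and common marginals are known to be ordered in the supermodular sense exactly when their correlations are ordered. We extend this comparison to elliptical copulas with different generators. In every dimension, and without moment or density assumptions, two nonsingular elliptical copulas are ordered if each correlation increases by at least an explicit multiple of a distance between the radial laws. The multiple depends on the dimension and the least eigenvalue. In dimension two we find the best constant, with correlations measured as angles. For bivariate Student copulas with arbitrary degrees of freedom we obtain an exact criterion: the order holds if and only if the tail dependence coefficients in the corners of the square are ordered accordingly. In dimension three this pairwise criterion is no longer sufficient. For a common generator with unbounded support, we also characterize the increasing supermodular and upper orthant orders for arbitrary location vectors.

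\section{Introduction}

The supermodular order compares the dependence of random vectors with the same marginals. It yields inequalities for orthant probabilities, extremes and stop-loss premiums; see M\"uller and Stoyan (2002).

For elliptical distributions the subject begins with the inequality of Slepian (1962) and its extension by Das Gupta et al.\ (1972). Supermodular versions go back to Block and Sampson (1988). M\"uller and Scarsini (2000) and M\"uller (2001) treated normal vectors, and Landsman and Tsanakas (2006) treated bivariate elliptical vectors. Yin (2019, Theorem 3.4) and Ansari and R\"uschendorf (2021) proved the general statement: if $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and $\bY\sim E_n(\bmu^y,\bS^y,\phi)$ have a common nondegenerate generator, then
\begin{equation}\label{known}
\bX\le_{sm}\bY\iff \text{the marginals agree and }\sigma^x_{ij}\le\sigma^y_{ij}\text{ for all }i<j.
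\end{equation}
Pu et al.\ (2021) considered location-scale mixtures, and Ansari and Rockel (2024) collected ordering properties of bivariate elliptical copulas. These comparisons keep the generator fixed. Scalar functionals have been studied across the Student family, for instance by Fuchs (2026). But we know of no published criterion for the supermodular order of, say, two Student copulas with different degrees of freedom.

This paper removes the assumption of a common generator. A nondegenerate marginal determines the generator up to scale, so the problem has to be posed for copulas, or equivalently for the meta-elliptical distributions of Fang et al.\ (2002). We define a distance $d\in[0,\infty]$ between radial laws and show that, for nonsingular correlation matrices, a gap of order $d$ between the correlations implies the supermodular order (Theorem 3.1). The case $d=0$ is \eqref{known}. In dimension two we determine the best constant (Theorem 3.2), and we decide every comparison between bivariate Student copulas (Theorem 3.3). For different generators in dimension $n\ge3$ we do not obtain a characterization. We do show that, unlike in \eqref{known}, the bivariate marginals no longer decide the order (Theorem 3.4). Finally, Yin (2019) characterized the increasing supermodular and upper orthant orders for centered vectors, and noted, following M\"uller (2001), that no general criterion for the latter was known even for normal vectors. Theorem 3.5 gives one for every common generator with unbounded support.

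Section 2 contains the definitions, an interpolation identity and the estimates that go with it. The ordering theorems are in Section 3, and applications in Section 4. Three lemmas are proved in the appendices.

\section{Preliminaries}

Throughout, $n\ge2$. Vectors and matrices are in bold type, and inequalities between vectors are componentwise. We write $\partial_i=\partial/\partial x_i$ and $\partial_{ij}=\partial_i\partial_j$, and $v_n$ is the volume of the unit ball of $\RR^n$, with $v_0=1$. Put
\[
c_*=\max_{t>0}\frac{\log(1+t^2)}{t}=0.8047\ldots,\qquad
c(n,\kappa)=2n\Big(\frac{9n}{\kappa}\Big)^{(n-2)/2}.
\]

\subsection{Stochastic orders}

A function $f$ is supermodular if $f(\by)+f(\bz)\le f(\by\wedge\bz)+f(\by\vee\bz)$. For smooth $f$ this means $\partial_{ij}f\ge0$ for $i\ne j$. We write $\bX\le_{sm}\bY$ if $Ef(\bX)\le Ef(\bY)$ for all bounded Borel supermodular $f$. Keeping only the increasing such $f$ defines $\le_{ism}$. Keeping only indicators of upper orthants defines $\le_{uo}$. We use the same symbols for the distributions.

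We need the following facts; see M\"uller and Scarsini (2000) and M\"uller and Stoyan (2002, Sections 3.8--3.9).
\begin{itemize}
\item For vectors with the same marginals, $\le_{sm}$ can be checked on bounded continuous supermodular functions.
\item The order is preserved by weak limits, by increasing maps of the coordinates and by passing to subvectors.
\item For bivariate copulas it is the pointwise order of distribution functions.
\end{itemize}

A \emph{test function} is a smooth bounded supermodular $h$ such that, for some $\varepsilon>0$, each $\partial_ih(\mathbf u)$ vanishes when $u_i\notin[\varepsilon,1-\varepsilon]$. A continuous supermodular function on $[0,1]^n$ is a uniform limit of test functions: truncate each coordinate to $[2\varepsilon,1-2\varepsilon]$ and mollify. Hence test functions suffice to compare copulas.

\subsection{Elliptical distributions and their copulas}

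A vector $\bX\sim E_n(\bmu,\bS,\phi)$ has the representation $\bX=\bmu+R\bA\bU$. Here $\bA\bA'=\bS$, the vector $\bU$ is uniform on the unit sphere, and $R\ge0$ is independent of $\bU$. The generator $\phi$ and the law of $R$ determine each other.

When speaking of copulas we assume $R>0$ a.s., so that the distribution function $F$ of $RU_1$ is continuous. Let $\bP=(\rho_{ij})=\bA\bA'$ be a correlation matrix and $\bX=R\bA\bU$. The elliptical copula $C(\bP,R)$ is the law of $(F(X_1),\dots,F(X_n))$. If $n=2$ we write $C(\rho,R)$.

\begin{definition}
For positive random variables $R,S$, let $d(R,S)$ be the infimum of $\log(\gamma_1/\gamma_0)$ over all $0<\gamma_0\le1\le\gamma_1$ with the following property: there is a map $\Phi:\RR\to\RR$, with all difference quotients in $[\gamma_0,\gamma_1]$, such that $\Phi(\log R)$ has the law of $\log S$. We set $\inf\emptyset=\infty$.
\end{definition}

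Each such $\Phi$ sends the lower median of $\log R$ to that of $\log S$. By the Arzel\`a--Ascoli theorem a finite infimum is therefore attained. In particular, $d(R,S)=0$ exactly when $S$ has the law of a constant multiple of $R$.

\begin{definition}
A family $(R_t)_{t_0\le t\le t_1}$ of positive random variables is a \emph{regular path with rate $L$}, where $L$ is a continuous function, if:
\begin{enumerate}
\item[(i)] $\frac{d}{dt}\log R_t=\beta_t(R_t)$, where $\beta$ is jointly continuous and $E\sup_t|\beta_t(R_t)|<\infty$;
\item[(ii)] $|\beta_t(r)-\beta_t(s)|\le L(t)\,|\log(r/s)|$ for all $r,s>0$;
\item[(iii)] $F_t(x)=P(R_tU_1\le x)$ is smooth in $(t,x)$.
\end{enumerate}
\end{definition}

For $0<\nu<\infty$, let $T_\nu$ have density proportional to $r^{n-1}(1+r^2)^{-(n+\nu)/2}$ on $(0,\infty)$. Then $C(\bP,T_\nu)$ is the Student copula with $\nu$ degrees of freedom. Its bivariate marginals are Student copulas with the same $\nu$. We realize all the $T_\nu$ as quantile transforms of one uniform variable, and call $\nu\mapsto T_\nu$ the \emph{Student path}.

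\begin{lemma}\label{student}
We have $d(T_\nu,T_{\tilde\nu})=|\log(\tilde\nu/\nu)|$. On compact subintervals of $(0,\infty)$ the Student path is regular with rate $L(\nu)=1/\nu$.
\end{lemma}

\noindent{\bf Proof.} See Appendix 1.\medskip

Let $\Theta$ have density $\cos^\nu\theta/\omega_\nu$ on $(0,\pi/2)$, where $\omega_\nu$ is the normalizing constant. Put $m(\theta)=-\log\cos\theta$, $\bar m=Em(\Theta)$, and
\begin{equation}\label{kdef}
\Lambda_\nu(\theta)=P(\Theta>\theta),\qquad
k_\nu(\theta)=\frac1{\cos^{\nu}\theta}\int_\theta^{\pi/2}(m(\varphi)-\bar m)\cos^\nu\varphi\,d\varphi .
\end{equation}
Since $m$ is strictly increasing, $k_\nu>0$ on $(0,\pi/2)$. Differentiation gives
\begin{equation}\label{dLambda}
\partial_\theta\Lambda_\nu(\theta)=-\frac{\cos^\nu\theta}{\omega_\nu},\qquad
\partial_\nu\Lambda_\nu(\theta)=-k_\nu(\theta)\frac{\cos^\nu\theta}{\omega_\nu}.
\end{equation}
The tail dependence coefficient of $\bV\sim C(\rho,T_\nu)$ is (Hult and Lindskog (2002))
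\begin{equation}\label{lambda}
\lambda_\nu(\rho):=\lim_{u\downarrow0}u^{-1}P(V_1\le u,V_2\le u)=\Lambda_\nu\big(\tfrac12\arccos\rho\big).
\end{equation}

\subsection{An identity for a varying generator}

Let $(R_t)$ be a regular path, independent of $\bU$. Let $\bP_t$ be a $C^1$ path of positive definite correlation matrices, and put $\bA_t=\bP_t^{1/2}$. For a test function $h$, set
\[
\bX=R_t\bA_t\bU,\quad \bV_t=(F_t(X_1),\dots,F_t(X_n)),\quad f(\mathbf x)=h(F_t(x_1),\dots,F_t(x_n)).
\]
We often suppress $t$, and a dot denotes $d/dt$. With $\mathbf B$ uniform in the unit ball and independent of $R$, define for $i\ne j$
\[
G_{ij}=\frac1nE\big[R^2\,\partial_{ij}f(R\bA\mathbf B)\big]\ge0,\qquad
J_i=E\big[X_i\Cov\big(\beta(R),\partial_if(\bX)\mid X_i\big)\big],
\]
and let $\Gamma_i=\sum_{j\ne i}G_{ij}$.

Interpolation in the covariance matrix is due to Plackett (1954); see also Houdr\'e et al.\ (1998) and M\"uller (2001). The first sum below is the elliptical version in Yin (2019, Lemma 2.5). The second sum accounts for the change of generator with the marginals held fixed.

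\begin{lemma}\label{identity}
The quantities $G_{ij}$ and $J_i$ are bounded in $t$, and
\begin{equation}\label{id}
Eh(\bV_{t_1})-Eh(\bV_{t_0})=\int_{t_0}^{t_1}\Big(\sum_{i<j}\dot\rho_{ij}G_{ij}+\sum_{i=1}^nJ_i\Big)dt .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} See Appendix 1.\medskip

The next two lemmas control the second sum by the first.

\begin{lemma}\label{bounds}
\begin{enumerate}
\item[(a)] If all eigenvalues of $\bP_t$ are at least $\kappa>0$, then $|J_i|\le\frac12c(n,\kappa)L\,\Gamma_i$.
\item[(b)] If $n=2$ and $\rho_{12}=\cos\alpha$ with $0<\alpha<\pi$, then $|J_i|\le\frac12c_*L\sin\alpha\;G_{12}$.
\item[(c)] On the Student path, $|J_i|\le\frac12(n+\nu-2)\nu^{-2}\,\Gamma_i$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
Fix $t$ and $i$. Let the unit vectors $\ba_j$ be the rows of $\bA$, and put $\bb_j=\ba_j-\rho_{ij}\ba_i$. For $x\in\RR$ and $\by\in\ba_i^\perp$ let
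\[
g(\by)=\partial_if(\bA(x\ba_i+\by)),\qquad D(\by)=\sum_{j\ne i}\partial_{ij}f(\bA(x\ba_i+\by)).
\]
Then $\nabla g=\sum_{j\ne i}(\partial_{ij}f)\,\bb_j$. The coefficients are nonnegative and $|\bb_j|^2=1-\rho_{ij}^2$, so $|\nabla g|\le D$. Let $\bar g(w)$ and $\bar D(w)$ be the averages over the sphere of radius $w$ in $\ba_i^\perp$, so that $|\bar g'|\le\bar D$. Put
\[
N(w)=w^{2-n}\int_0^w\bar D(s)s^{n-2}ds,\qquad W=(R^2-X_i^2)^{1/2}.
\]
Inside expectations these functions are taken at $x=X_i$.

Given $R=r$, the density of $X_i$ at $x$ is $\frac{(n-1)v_{n-1}}{nv_n}r^{2-n}w^{n-3}$, where $w=(r^2-x^2)^{1/2}$. Also $\int_{|\by|\le w}D=(n-1)v_{n-1}w^{n-2}N(w)$. Slicing the ball in the definition of $G_{ij}$ therefore gives
\begin{equation}\label{Gamma}
\Gamma_i=E[W N(W)].
\end{equation}
Given $(R,X_i)$, the vector $R\bU-X_i\ba_i$ is uniform on the sphere of radius $W$ in $\ba_i^\perp$. So $\partial_if(\bX)$ may be replaced by $\bar g(W)$ in $J_i$. Let $(\tilde R,\tilde W)$ be a conditionally independent copy of $(R,W)$ given $X_i$. Then
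\begin{equation}\label{copies}
|J_i|\le L\,E\Big[|X_i|\log(R/\tilde R)\,|\bar g(W)-\bar g(\tilde W)|\,;\ W>\tilde W\Big].
\end{equation}
Since $\tilde R\ge|X_i|$, we have
\begin{equation}\label{cstar}
|X_i|\log(R/\tilde R)\le\tfrac12|X_i|\log(1+W^2/X_i^2)\le\tfrac12c_*W.
\end{equation}

(a) By \eqref{Gamma}--\eqref{cstar} and $c_*<1$, it suffices to prove
\begin{equation}\label{osc}
|\bar g(w)-\bar g(\tilde w)|\le c(n,\kappa)N(w),\qquad 0\le\tilde w\le w.
\end{equation}
Put $\delta=(\kappa/n)^{1/2}\le1$ and $s=\delta w/3$. If $\tilde w\ge s$, the left side of \eqref{osc} is at most $\int_s^w\bar D\le(3/\delta)^{n-2}N(w)$.

On the ball of radius $s$ we use monotonicity. The vector $\mathbf v$ with $\ba_i'\mathbf v=0$ and $\ba_j'\mathbf v=1$ for $j\ne i$ satisfies $|\mathbf v|^2\le n/\kappa$. Thus $\be=\mathbf v/|\mathbf v|$ lies in $\ba_i^\perp$, and $\bb_j'\be\ge\delta$ for $j\ne i$. If $|\by|,|\bz|\le s$, then $\bb_j'(\frac{2w}3\be\pm(\bz-\by))\ge0$, and hence
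\[
g(\bz-\tfrac{2w}3\be)\le g(\by)\le g(\bz+\tfrac{2w}3\be).
\]
So the oscillation of $g$ on the ball of radius $s$ is at most the integral of $D$ along the segment joining $\bz\pm\frac{2w}3\be$. This segment lies in the ball of radius $w$. Average over $\bz$ in the $(n-2)$-dimensional disc of radius $s$ orthogonal to $\be$. The oscillation is then at most
\[
\frac1{v_{n-2}s^{n-2}}\int_{|\by|\le w}D\le2(n-1)(3/\delta)^{n-2}N(w),
\]
because $v_{n-1}\le2v_{n-2}$. Adding the two bounds proves \eqref{osc}.

(b) Here $|\bar g'|\le\bar D\sin\alpha$. So \eqref{osc} holds with $\sin\alpha$ in place of $c(n,\kappa)$, and \eqref{Gamma}--\eqref{cstar} give the claim.

(c) The function $w\mapsto|x|\log(x^2+w^2)^{1/2}$ is $\frac12$-Lipschitz. By \eqref{copies} and Tonelli's theorem,
\begin{equation}\label{Jstudent}
|J_i|\le\frac1{2\nu}E\int_0^\infty\bar D(w)\Cov(W,1_{\{W>w\}}\mid X_i)\,dw .
\end{equation}
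Condition on $X_i=x$ and put $\sigma^2=1+x^2$. The density $p$ of $W$ is proportional to $w^{n-2}(\sigma^2+w^2)^{-(n+\nu)/2}$. Direct integration gives
\begin{equation}\label{Gstudent}
E[WN(W)\mid X_i=x]=\frac1{n+\nu-2}\int_0^\infty\bar D(w)(\sigma^2+w^2)p(w)\,dw .
\end{equation}
Moreover $-((\sigma^2+w^2)p)'=\chi p$, where $\chi(w)=\nu w-(n-2)\sigma^2/w$. Thus $(\sigma^2+w^2)p(w)=E[\chi(W);W>w]$, and letting $w\downarrow0$ gives $E\chi(W)\ge0$. As $\chi(w)-\nu w$ is increasing,
\[
(\sigma^2+w^2)p(w)\ge\Cov(\chi(W),1_{\{W>w\}})\ge\nu\Cov(W,1_{\{W>w\}}).
\]
Combine this with \eqref{Gamma}, \eqref{Jstudent} and \eqref{Gstudent}.\hfill$\Box$

\begin{lemma}\label{sharp}
Let $n=2$ and $\rho_{12}=\cos\alpha$ with $0<\alpha<\pi$. On the Student path,
\[
J_1+J_2\ge-2k_\nu(\alpha/2)\sin\alpha\;G_{12}.
\]
\end{lemma}

\noindent{\bf Proof.} See Appendix 2.

\section{Main results}

The first theorem extends Theorem 3.4 of Yin (2019) to two generators.

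\begin{theorem}\label{general}
Let $R,S$ be positive random variables and $\bP^x,\bP^y$ correlation matrices.
\begin{enumerate}
\item[(1)] If $C(\bP^x,R)\le_{sm}C(\bP^y,S)$, then $\rho^x_{ij}\le\rho^y_{ij}$ for all $i<j$.
\item[(2)] If all eigenvalues of $\bP^x$ and $\bP^y$ are at least $\kappa>0$ and
\[
\rho^y_{ij}-\rho^x_{ij}\ge c(n,\kappa)\,d(R,S)\quad\text{for all }i<j,
\]
then $C(\bP^x,R)\le_{sm}C(\bP^y,S)$.
\item[(3)] If $d(R,S)=0$, the converse of (1) holds, also for singular matrices.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
(1) For every radial law, $P(V_i\le\frac12,V_j\le\frac12)=\frac14+\frac1{2\pi}\arcsin\rho_{ij}$.

(2) Let $\Phi,\gamma_0,\gamma_1$ attain $d=d(R,S)$. Mollifying $\Phi$ keeps its difference quotients in $[\gamma_0,\gamma_1]$, and $\le_{sm}$ is closed under weak limits. Keeping the number $d=\log(\gamma_1/\gamma_0)$ fixed, we may thus assume that $\Phi$ is smooth, that $R$ has a smooth density with compact support in $(0,\infty)$, and that $\log S=\Phi(\log R)$. Put
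\[
\log R_t=(1-t)\log R+t\,\Phi(\log R),\qquad 0\le t\le1.
\]
The density of $R_t\bU$ is jointly smooth and is supported in a fixed compact set. The variable $\beta_t(R_t)=\Phi(\log R)-\log R$ is bounded. Its derivative with respect to $\log R_t$ is $(\Phi'-1)/(1-t+t\Phi')$. So the path is regular with rate
\[
L(t)=\frac{\gamma_1-1}{1-t+t\gamma_1}+\frac{1-\gamma_0}{1-t+t\gamma_0},\qquad \int_0^1L(t)\,dt=d .
\]
Let $\tau(t)=d^{-1}\int_0^tL$, or $\tau(t)=t$ if $d=0$, and put $\bP_t=(1-\tau(t))\bP^x+\tau(t)\bP^y$. The eigenvalues of $\bP_t$ are at least $\kappa$, and $\dot\rho_{ij}\ge c(n,\kappa)L$. By Lemma \ref{bounds}(a),
\[
\sum_{i<j}\dot\rho_{ij}G_{ij}\ge\tfrac12c(n,\kappa)L\sum_i\Gamma_i\ge\sum_i|J_i|.
\]
Hence \eqref{id} is nonnegative for every test function.

(3) Apply (2) to $(1-\varepsilon)\bP^x+\varepsilon\mathbf I$ and $(1-\varepsilon)\bP^y+\varepsilon\mathbf I$, and let $\varepsilon\downarrow0$.\hfill$\Box$\medskip

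In dimension two no eigenvalue bound is needed, and the best constant can be found. The case $d=0$ is the comparison of Landsman and Tsanakas (2006).

\begin{theorem}\label{bivariate}
Let $n=2$, let $R,S$ be positive, and let $\rho^x,\rho^y\in[-1,1]$. If
\[
\arccos\rho^x-\arccos\rho^y\ge c_*\,d(R,S),
\]
then $C(\rho^x,R)\le_{sm}C(\rho^y,S)$. The statement is false for every constant smaller than $c_*$.
\end{theorem}

\noindent{\bf Proof.}
If $\rho^x=-1$ or $\rho^y=1$, the Fr\'echet bounds give the claim. Otherwise use the path $R_t$ and the function $\tau$ of the preceding proof, with
\[
\rho_t=\cos\alpha_t,\qquad \alpha_t=(1-\tau(t))\arccos\rho^x+\tau(t)\arccos\rho^y.
\]
Then $\dot\rho_t\ge c_*L\sin\alpha_t$, and Lemmas \ref{identity} and \ref{bounds}(b) give the order.

Now suppose that the statement holds with a constant $c$. Fix $\theta\in(0,\pi/2)$, and take $R=T_\nu$ and $S=T_{\tilde\nu}$ with $\tilde\nu$ slightly larger than $\nu$. By Lemma \ref{student} and \eqref{lambda},
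\[
\Lambda_{\tilde\nu}\big(\theta-\tfrac c2\log(\tilde\nu/\nu)\big)\ge\Lambda_\nu(\theta).
\]
Letting $\tilde\nu\downarrow\nu$ and using \eqref{dLambda}, we get
\[
c\ge2\nu k_\nu(\theta)\ge2(m(\theta)-\bar m)\,\nu\int_\theta^{\pi/2}\Big(\frac{\cos\varphi}{\cos\theta}\Big)^\nu d\varphi .
\]
As $\nu\to\infty$, Laplace's method shows that $\bar m\to0$ and that the right side tends to $2m(\theta)\cot\theta$. This equals $t^{-1}\log(1+t^2)$ with $t=\tan\theta$. Hence $c\ge c_*$.\hfill$\Box$\medskip

For Student copulas the behavior in the corners decides the order on the whole square.

\begin{theorem}\label{exact}
Let $n=2$, $\nu^x,\nu^y\in(0,\infty)$ and $\rho^x,\rho^y\in(-1,1)$. The following are equivalent:
\begin{enumerate}
\item[(1)] $C(\rho^x,T_{\nu^x})\le_{sm}C(\rho^y,T_{\nu^y})$;
\item[(2)] $\lambda_{\nu^x}(\rho^x)\le\lambda_{\nu^y}(\rho^y)$ and $\lambda_{\nu^x}(-\rho^x)\ge\lambda_{\nu^y}(-\rho^y)$.
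\end{enumerate}
If $\nu^x\le\nu^y$, the first inequality in (2) suffices. If $\nu^x\ge\nu^y$, the second suffices.
\end{theorem}

\noindent{\bf Proof.}
The map $(u,v)\mapsto(u,1-v)$ changes $\rho$ into $-\rho$ and reverses the order. Thus (1) is equivalent to
\begin{equation}\label{reflect}
C(-\rho^y,T_{\nu^y})\le_{sm}C(-\rho^x,T_{\nu^x}).
\end{equation}

(1)$\Rightarrow$(2). Apply \eqref{lambda} to (1) and to \eqref{reflect}.

(2)$\Rightarrow$(1). By \eqref{reflect} it is enough to treat $\nu^x\le\nu^y$, using only the first inequality. For $\nu\in[\nu^x,\nu^y]$ define $\alpha_\nu\in(0,\pi)$ by $\Lambda_\nu(\alpha_\nu/2)=\lambda_{\nu^x}(\rho^x)$, and put $\rho_\nu=\cos\alpha_\nu$. By \eqref{dLambda} this curve is smooth, and
\begin{equation}\label{curve}
\dot\rho_\nu=2k_\nu(\alpha_\nu/2)\sin\alpha_\nu>0 .
\end{equation}
Lemmas \ref{identity} and \ref{sharp} give $C(\rho^x,T_{\nu^x})\le_{sm}C(\rho_{\nu^y},T_{\nu^y})$. The function $\lambda_{\nu^y}$ is strictly increasing, so $\rho_{\nu^y}\le\rho^y$. Theorem \ref{general}(3) completes the proof.\hfill$\Box$\medskip

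In higher dimensions, the sufficient gap for Student copulas is linear in $n$ and does not involve eigenvalues.

\begin{theorem}\label{multi}
Let $\nu^x,\nu^y\in(0,\infty)$.
\begin{enumerate}
\item[(1)] If the $n\times n$ correlation matrices $\bP^x,\bP^y$ satisfy
\[
\rho^y_{ij}-\rho^x_{ij}\ge\Big|\log\frac{\nu^y}{\nu^x}\Big|+(n-2)\Big|\frac1{\nu^x}-\frac1{\nu^y}\Big|\quad\text{for all }i<j,
\]
then $C(\bP^x,T_{\nu^x})\le_{sm}C(\bP^y,T_{\nu^y})$.
\item[(2)] If $\nu^x<\nu^y$, there are positive definite $3\times3$ correlation matrices for which this order holds between all corresponding bivariate marginals but fails for the copulas themselves.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
(1) We may assume $\nu^x\ne\nu^y$. The stated gap is the integral of $(n+\nu-2)\nu^{-2}$ over the interval between $\nu^x$ and $\nu^y$. Run the Student path from $\nu^x$ to $\nu^y$, and move along the segment from $\bP^x$ to $\bP^y$ with speed proportional to this integrand. For positive definite matrices, Lemmas \ref{identity} and \ref{bounds}(c) give the order as in Theorem \ref{general}. In general, replace each $\bP$ by $(1-\varepsilon)\bP+\varepsilon\mathbf I$, and move $\nu^y$ towards $\nu^x$ so that the required gap is multiplied by $1-\varepsilon$. Then let $\varepsilon\downarrow0$.

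(2) A Student vector is a normal vector $\boldsymbol\xi\sim N(\mathbf0,\bP)$ times an independent factor whose tail is regularly varying with index $-\nu$. For $\bV\sim C(\bP,T_\nu)$, the lemma of Breiman (1965) on tails of products gives
\begin{equation}\label{breiman}
\lim_{u\downarrow0}\frac{P(\min_iV_i>1-u)}u=\frac{E(\min_i\xi_i)_+^\nu}{E(\xi_1)_+^\nu},
\end{equation}
and likewise with $\max$ in place of $\min$. Denote the limit \eqref{breiman} by $\lambda^{(3)}_\nu(\rho)$ when $n=3$ and all correlations equal $\rho\in[-\frac12,1)$. It is continuous in $\rho$.

Given $\rho^x$, define $\rho^y$ by $\lambda_{\nu^y}(\rho^y)=\lambda_{\nu^x}(\rho^x)$. Then $\rho^x<\rho^y<1$ by \eqref{curve}, and the bivariate marginals are ordered by Theorem \ref{exact}. By inclusion--exclusion,
\[
u^{-1}P(\max_iV_i>1-u)\to3-3\lambda_\nu(\rho)+\lambda^{(3)}_\nu(\rho).
\]
The probability on the left decreases in the supermodular order. So the trivariate order would force $\lambda^{(3)}_{\nu^x}(\rho^x)\ge\lambda^{(3)}_{\nu^y}(\rho^y)$. At $\rho^x=-\frac12$ the left side is zero, because $\xi_1+\xi_2+\xi_3=0$, while the right side is positive. By continuity the inequality also fails for $\rho^x$ slightly larger than $-\frac12$.\hfill$\Box$

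\begin{remark}
We do not claim that $c(n,\kappa)$ is optimal, but two features of Theorem \ref{general}(2) cannot be improved. Take Student copulas with $\nu^x<\nu^y$, $\bP^x=\mathbf I$ and all $\rho^y_{ij}=\rho$.

First, Theorem \ref{exact} and \eqref{curve} show that the order requires $\rho\ge(2\nu^xk_{\nu^x}(\pi/4)+o(1))\,d$ as $\nu^y\downarrow\nu^x$. So $d$ cannot be replaced by $o(d)$ in any dimension.

Second, let $\rho=\frac12$. The version of \eqref{breiman} for maxima is of order $(\log n)^{\nu^x/2}$ for the first copula and $(\log n)^{\nu^y/2}$ for the second. The order therefore fails for large $n$, however small $d$ is. So the constant must depend on $n$.
\end{remark}

We now return to a common generator and allow different locations. The next result completes Theorems 3.5 and 3.8 of Yin (2019), where the equivalence was obtained for $\bmu^x=\bmu^y=\mathbf0$. The new part is the necessity of $\sigma^x_{ij}\le\sigma^y_{ij}$.

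\begin{theorem}\label{uo}
Let $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and $\bY\sim E_n(\bmu^y,\bS^y,\phi)$, where the radial variable $R$ is unbounded. The following are equivalent:
\begin{enumerate}
\item[(1)] $\bX\le_{ism}\bY$;
\item[(2)] $\bX\le_{uo}\bY$;
\item[(3)] $\bmu^x\le\bmu^y$, $\sigma^x_{ii}=\sigma^y_{ii}$ for all $i$, and $\sigma^x_{ij}\le\sigma^y_{ij}$ for all $i<j$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
Under (3), applying \eqref{known} conditionally on $R$ gives $\bX\le_{sm}\bY-\bmu^y+\bmu^x$. The last vector is at most $\bY$, so (1) holds. Clearly (1) implies (2).

Assume (2), and put $\mathbf Z=R\bU$. The quantiles of $Z_1$ are unbounded in both directions. Comparing the quantiles of $X_i$ and $Y_i$ gives $\sigma^x_{ii}=\sigma^y_{ii}=:\sigma_i^2$ and $\mu^x_i\le\mu^y_i$, as in Davidov and Peddada (2013).

Fix $i\ne j$. If $\sigma_i\sigma_j=0$, both off-diagonal entries vanish. Otherwise put $\rho=\sigma_{ij}/(\sigma_i\sigma_j)$ for each vector. The minimum of the two standardized coordinates has the law of
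\[
M_\rho=\sqrt{(1+\rho)/2}\;Z_1-\sqrt{(1-\rho)/2}\;|Z_2| .
\]
With $b=\max_{l\in\{i,j\}}(\mu^y_l-\mu^x_l)/\sigma_l$, condition (2) gives
\[
P(M_{\rho^x}>t)\le P(M_{\rho^y}+b>t)\quad\text{for all }t.
\]
Suppose that $\rho^x>\rho^y$. Then $M_{\rho^y}\le\gamma M_{\rho^x}$ pointwise, where $\gamma=((1+\rho^y)/(1+\rho^x))^{1/2}<1$. Every quantile $q$ of $M_{\rho^x}$ therefore satisfies $q\le\gamma q+b$, so $M_{\rho^x}$ is bounded above. This is impossible, since $\rho^x>-1$ and $R$ is unbounded.\hfill$\Box$

\begin{remark}
Unboundedness is necessary. If $R$ is bounded and all entries of $\bmu^y-\bmu^x$ are large, then $\bX\le\bY$ a.s., whatever the two dispersion matrices are.
\end{remark}

\section{Applications and examples}

\subsection{Slepian's inequality and stop-loss bounds}

\begin{corollary}
Let $\bX$ and $\bY$ have the same marginals. Suppose that their copulas satisfy the condition of Theorem \ref{general}(2), \ref{bivariate}, \ref{exact}(2) or \ref{multi}(1). Then, for all $\ba\in\RR^n$,
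\[
P(\bX\le\ba)\le P(\bY\le\ba),\qquad P(\bX>\ba)\le P(\bY>\ba).
\]
If the marginals are integrable, then also $E(\sum_iX_i-t)_+\le E(\sum_iY_i-t)_+$ for all $t$, and $E\max_iX_i\ge E\max_iY_i$.
\end{corollary}

\noindent{\bf Proof.}
Applying the marginal quantile functions gives $\bX\le_{sm}\bY$. Indicators of upper and lower orthants are supermodular, and so are $(\sum_ix_i-t)_+$ and $-\max_ix_i$. For the last two, truncate the coordinates and use dominated convergence.\hfill$\Box$

\subsection{Examples}

\begin{example}[Cauchy and $t_3$ copulas]
With $s=\sqrt{(1-\rho)/2}$, formula \eqref{lambda} gives $\lambda_1(\rho)=1-s$ and $\lambda_3(\rho)=1-s(3-s^2)/2$. By Theorem \ref{exact}, for $\rho^x,\rho^y\in(-1,1)$,
\[
C(\rho^x,T_1)\le_{sm}C(\rho^y,T_3)\iff16(1-\rho^x)\ge(1-\rho^y)(5+\rho^y)^2 .
\]
Thus the Cauchy copula with parameter $\rho$ lies below the uncorrelated $t_3$ copula exactly when $\rho\le-9/16$. By \eqref{reflect}, it lies above exactly when $\rho\ge9/16$.
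\end{example}

\begin{example}[Normal and Kotz-type copulas]
For any $R$ and $\gamma>0$ we have $d(R,R^\gamma)\le|\log\gamma|$. If $R$ is the normal radius, then $R^\gamma$ generates a Kotz-type law. In dimension two, a normal copula and this Kotz-type copula are therefore comparable whenever their angles $\arccos\rho$ differ by at least $c_*|\log\gamma|$.
\end{example}

\begin{example}[Infinite distance]
The normal and Student radii are at infinite distance, so Theorem \ref{general}(2) does not apply. In fact, for correlations in $(-1,1)$ the two copulas are never comparable. The bivariate normal copula has zero tail dependence in all four corners, whereas $\lambda_\nu(\pm\rho)>0$.
\end{example}

\section*{Appendix 1}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Lemma \ref{student}.}
Let $s_\nu(u)$ be the quantile function of $\log T_\nu$, and let $\eta_\nu=1/s_\nu'$. The density of $\log T_\nu$ is proportional to $e^{ns}(1+e^{2s})^{-(n+\nu)/2}$. Hence
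\[
\eta_\nu'=n-\frac{(n+\nu)e^{2s_\nu}}{1+e^{2s_\nu}}\in(-\nu,n),\qquad
\eta_\nu\eta_\nu''=-\frac{2(n-\eta_\nu')(\nu+\eta_\nu')}{n+\nu}.
\]
Let $\nu<\tilde\nu$. By l'H\^opital's rule, $\eta_{\tilde\nu}/\eta_\nu$ tends to $1$ as $u\to0$ and to $\tilde\nu/\nu$ as $u\to1$. At an interior extremum of this ratio, with value $c$, put $y=\eta_\nu'$. Then $\eta_{\tilde\nu}'=cy$, and
\[
\frac{\eta_\nu}{2c}\,(c\eta_\nu''-\eta_{\tilde\nu}'')
=\frac{(n/c-y)(\tilde\nu/c+y)}{n+\tilde\nu}-\frac{(n-y)(\nu+y)}{n+\nu}.
\]
The left side is nonnegative at a maximum and nonpositive at a minimum. The four factors in the numerators are positive. So the right side is negative if $c>\tilde\nu/\nu$. It is positive if $c<1$, because $(\nu+y)/(n+\nu)$ increases with $\nu$. Therefore
\[
1\le\eta_{\tilde\nu}/\eta_\nu\le\tilde\nu/\nu .
\]

The only continuous increasing map taking the law of $\log T_\nu$ to that of $\log T_{\tilde\nu}$ is $s_{\tilde\nu}\circ s_\nu^{-1}$. Its slope $\eta_\nu/\eta_{\tilde\nu}$ has infimum $\nu/\tilde\nu$ and supremum $1$. This gives the value of $d$.

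Next, $\beta_\nu(e^{s_\nu(u)})=\partial_\nu s_\nu(u)$. Its derivative with respect to $s_\nu(u)$ is $-\partial_\nu\log\eta_\nu(u)\in[-1/\nu,0]$, which proves (ii). For $t\in[\nu,\tilde\nu]$ it follows that
\[
|\partial_ts_t(u)|\le|\partial_ts_t(\tfrac12)|+\nu^{-1}|s_\nu(u)-s_\nu(\tfrac12)|.
\]
This proves (i), since $E|\log T_\nu|<\infty$. Finally, (iii) holds because $T_\nu U_1$ has density proportional to $(1+x^2)^{-(\nu+1)/2}$.\hfill$\Box$\medskip

\noindent{\bf Proof of Lemma \ref{identity}.}
There is an $M$, independent of $t$, such that $\partial_if$ vanishes when $|x_i|>M$. The first and second derivatives of $f$ are bounded uniformly in $t$. Also, uniformly in $t$ and for $i\ne j$,
\begin{equation}\label{slab}
P(|\ba_i'\bU|\le M/r)=O(r^{-1}),\qquad P(|\ba_i'\mathbf B|\le M/r,\ |\ba_j'\mathbf B|\le M/r)=O(r^{-2}).
\end{equation}
The second estimate bounds $G_{ij}$, and condition (i) bounds $J_i$. Pathwise,
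\[
\frac d{dt}h(\bV_t)=\sum_i\partial_ih(\bV_t)\,\dot F_t(X_i)+\beta(R)\sum_iX_i\partial_if(\bX)+R\,\nabla f(\bX)'\dot\bA\bU .
\]
Each term is bounded in $L^1$ uniformly in $t$; for the last one, use the first estimate in \eqref{slab}. By Fubini's theorem it remains to compute the expectations for fixed $t$.

Let $\zeta$ be smooth with $\zeta'$ compactly supported. Differentiating the equality $E\zeta(R_tU_1)=\zeta(\infty)-\int\zeta'F_t$ gives $E[\zeta'(X_i)X_i\beta(R)]=-\int\zeta'\dot F_t$. Hence
\[
\dot F_t(x)=-xF_t'(x)\,E[\beta(R)\mid X_i=x]\quad\text{for almost every }x.
\]
So the first two terms together have expectation $\sum_iJ_i$.

For a smooth vector field $\mathbf Q$, the divergence theorem gives $E[\mathbf Q(\bU)'\bU]=n^{-1}E[\operatorname{div}\mathbf Q(\mathbf B)]$. Condition on $R=r$ and take $\mathbf Q(\mathbf u)=r\dot\bA'\nabla f(r\bA\mathbf u)$. Since $\dot\bP=\dot\bA\bA'+\bA\dot\bA'$ has zero diagonal,
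\[
\operatorname{div}\mathbf Q(\mathbf u)=r^2\sum_{i<j}\dot\rho_{ij}\,\partial_{ij}f(r\bA\mathbf u).
\]
So the last term has expectation $\sum_{i<j}\dot\rho_{ij}G_{ij}$.\hfill$\Box$

\section*{Appendix 2}

\noindent{\bf Proof of Lemma \ref{sharp}.}
Fix $\nu$, and write $k,\Lambda,\omega$ for $k_\nu,\Lambda_\nu,\omega_\nu$.

\medskip\noindent\emph{Step 1: reduction to a pointwise inequality.}
At a point of the plane at distance $r$ from the origin, put
\[
\ell=\tfrac12\log(1+r^2),\qquad H=e^{-\nu\ell},\qquad q=\frac H{1+r^2},\qquad Q=\frac{\ell}{1-e^{-2\ell}}.
\]
The vector $T_\nu\bU$ has density $\nu q/(2\pi)$, and $P(T_\nu>r)=H$. Along the Student path $\nu\ell$ is constant, so $\beta=-Q/\nu$. Let $b(x)$ be the mean of $Q(x,\cdot)$ with weight $q(x,\cdot)$, and define
\[
\Psi(x,w)=x\int_w^\infty(Q(x,y)-b(x))\,q(x,y)\,dy,\qquad
K_r(\theta)=\frac{\Psi(r\cos\theta,r\sin\theta)}{H(r)}.
\]
The function $\Psi$ is odd in each variable. Thus $K_r$ is continuous, odd and $\pi$-periodic, and $K_r(0)=K_r(\pi/2)=0$.

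Choose polar coordinates $(r,\theta)$ for $\bz$ so that $\ba_1$ and $\ba_2$ have angles $0$ and $\alpha$. For $\{i,j\}=\{1,2\}$ write $\bz=x\ba_i+w(\ba_j-\ba_i\cos\alpha)/\sin\alpha$. The point $(x,w)$ has polar angle $\theta$ if $i=1$ and $\alpha-\theta$ if $i=2$. The $w$-derivative of $\partial_if(\bA\bz)$ is $\sin\alpha\,\partial_{12}f(\bA\bz)$. Integration by parts in $w$ gives
\[
J_1+J_2=-\frac{\sin\alpha}{2\pi}\int\partial_{12}f(\bA\bz)\,H(r)\,[K_r(\theta)+K_r(\alpha-\theta)]\,d\bz .
\]
From its definition, $G_{12}=\frac1{2\pi}\int\partial_{12}f(\bA\bz)H(r)\,d\bz$. It therefore suffices to prove
\begin{equation}\label{goal}
K_r(\theta)+K_r(\alpha-\theta)\le2k(\alpha/2)\quad\text{for all }r>0,\ \theta\in\RR .
\end{equation}

\medskip\noindent\emph{Step 2: $k$ is concave on $[0,\pi/2]$, and $k(\theta)\tan\theta$ is increasing.}
By \eqref{kdef}, $k(0)=0$, and for $\theta$ near $\pi/2$,
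\[
(m(\theta)-\bar m)\frac{\cos\theta}{\nu+1}\le k(\theta)\le\int_\theta^{\pi/2}m(\varphi)\,d\varphi .
\]
So $k(\theta)\to0$ and $k(\theta)/(\pi/2-\theta)\to\infty$ as $\theta\to\pi/2$. Also
\begin{equation}\label{ode}
k'=\nu k\tan\theta-m+\bar m .
\end{equation}
Let $y=k''$. Then $y\cos^2\theta=\nu k+(\nu k'-1)\sin\theta\cos\theta$, so $y(0)=0$. Differentiating gives $y'-(\nu+2)y\tan\theta=2(\nu k'-1)+\sec^2\theta$. Differentiating again,
\[
y''-(\nu+2)y'\tan\theta-[(\nu+2)\sec^2\theta+2\nu]\,y=2\sec^2\theta\tan\theta>0 .
\]
Hence $y$ has no positive local maximum in $(0,\pi/2)$. If $y(\theta_0)>0$ for some $\theta_0$, it follows that $y>0$ on $(\theta_0,\pi/2)$. Then $k$ is convex there, so $k(\theta)/(\pi/2-\theta)$ is bounded, a contradiction. Thus $k$ is concave.

By concavity $k(\theta)/(\pi/2-\theta)$ is increasing. So is $(\pi/2-\theta)\tan\theta$, and therefore so is their product.

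\medskip\noindent\emph{Step 3: $K_r\le k$ on $(0,\pi/2)$.}
For $x=r\cos\theta$ and $w=r\sin\theta$, put
\[
s=\tfrac12\log(1+x^2),\qquad a=\frac x{\sqrt{1+x^2}},\qquad \psi=\arctan\frac w{\sqrt{1+x^2}} .
\]
Then $\tan\psi=a\tan\theta$, so $\psi\le\theta$. Also $H(r)=e^{-\nu s}\cos^\nu\psi$. Under the substitution $y=\sqrt{1+x^2}\tan\varphi$ we have
\begin{equation}\label{subst}
\ell(x,y)=s+m(\varphi),\qquad q(x,y)\,dy=e^{-(\nu+1)s}\cos^\nu\varphi\,d\varphi .
\end{equation}
Regarding $Q$ as a function of $\ell$, we obtain $b(x)=EQ(s+m(\Theta))$ and
\[
K_r(\theta)=\frac{a\,\omega}{\cos^\nu\psi}\Cov\big(Q(s+m(\Theta)),1_{\{\Theta>\psi\}}\big).
\]
The function $\ell-Q(\ell)=-\ell/(e^{2\ell}-1)$ is increasing. Replacing $Q(\ell)$ by $\ell$ can thus only increase the covariance. With Step 2 this gives
\[
K_r(\theta)\le a\,k(\psi)=\frac{k(\psi)\tan\psi}{\tan\theta}\le k(\theta).
\]

\medskip\noindent\emph{Step 4: $K_r$ is concave on $[0,\pi/2]$.}
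Put $I(x,w)=x\int_w^\infty Qq\,dy$. By \eqref{subst}, $\Psi(x,w)=I(x,w)-\Lambda(\psi)I(x,0)$. Since $r^2Qq=\ell H$, we have
\[
\partial_x(xQq)+\partial_y(yQq)=(1-\nu\ell)q .
\]
At fixed $r$ we have $\partial_\theta=x\partial_w-w\partial_x$, and therefore
\begin{align*}
\partial_\theta[I(x,w)]&=-\ell(r)H(r)-w\int_w^\infty(1-\nu\ell)q\,dy,\\
\partial_\theta[I(x,0)]&=-w\int_0^\infty(1-\nu\ell)q\,dy .
\end{align*}
From $\sin\psi=w/\sqrt{1+r^2}$ we get $\partial_\theta\psi=a$. As $I(x,0)=a\,b(x)\,\omega e^{-\nu s}$, it follows that
\[
-I(x,0)\,\partial_\theta[\Lambda(\psi)]=a^2b(x)H(r).
\]
Finally, \eqref{subst} and \eqref{kdef} give
\[
-w\int_w^\infty(1-\nu\ell)q\,dy+w\Lambda(\psi)\int_0^\infty(1-\nu\ell)q\,dy=\nu k(\psi)\tan\psi\;H(r).
\]
Collect these terms, and use $\ell(r)=s+m(\psi)$ and \eqref{ode}. The result is
\[
K_r'(\theta)=k'(\psi)-\big[s+\bar m-a^2b(x)\big].
\]
Since $a^2=1-e^{-2s}$, the bracket equals
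\[
E\Big[\big(e^{2m(\Theta)}-1\big)\,\frac{s+m(\Theta)}{e^{2(s+m(\Theta))}-1}\Big],
\]
which is decreasing in $s$. As $\theta$ increases, $\psi$ increases and $s$ decreases. By Step 2, $K_r'$ is therefore decreasing.

\medskip\noindent\emph{Step 5: proof of \eqref{goal}.}
Let $K$ be odd, $\pi$-periodic and concave on $[0,\pi/2]$, with $K(0)=K(\pi/2)=0$. We claim that
\[
K(c+t)+K(c-t)\le2K(c)\quad\text{for }0<c<\pi/2,\ t\in\RR .
\]
The left side is even and $\pi$-periodic in $t$, so we may take $0\le t\le\pi/2$. The function $K(\pi/2-\cdot)$ has the same properties as $K$, so we may also take $c\le\pi/4$.
\begin{itemize}
\item If $t\le c$, the claim is concavity.
\item If $c<t\le\pi/2-c$, the left side is $K(t+c)-K(t-c)\le K(2c)\le2K(c)$.
\item If $t>\pi/2-c$, the left side is $-K(\pi-c-t)-K(t-c)\le0\le2K(c)$.
\end{itemize}
Apply the claim with $K=K_r$ and $c=\alpha/2$. Together with Step 3, this proves \eqref{goal}.\hfill$\Box$

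\end{document}
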